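# Minimal controller order for path following of a class of mechanical systems in unknown currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Ortega, Manchester and Siguerdidjane follow closed paths with a static state feedback, and add two integrators when a constant current is present. We determine how many controller states are needed. Consider a system with $n$ degrees of freedom whose planar output is carried by a steady current that depends linearly on $k$ unknown parameters. Under a Wronskian condition, every smooth controller that achieves exact path following for a set of parameters of positive measure has order at least $k-2n+2$. If the family contains the uniform currents and the motion along the path is controllable, order $\max\{0,k-2n+2\}$ gives local exponential convergence for all small currents. For marine surface vessels, under stated model conditions, this order is $\max\{0,k-4\}$ on analytic paths of moderate curvature. Moreover, at sufficiently high speed, a static feedback rejects all uniform currents of bounded size, almost globally and on any smooth Jordan curve.

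## 1. Introduction

A vehicle that follows a path at sea usually does not know the current. In [1], path following is treated as orbital stabilization and solved by a static feedback, based on the immersion and invariance (I&I) method of [2]. That feedback leaves a steady error in a constant current. The authors remove the error in simulation with two integrators [1, R14], and propose finitely parameterized disturbances as a further problem. We ask how far a static design can go, and how many states must be added beyond that point.

Two lines of work bear on this question. The first builds current estimators: one integrator for straight lines [3], integral action on a hand point [4], or a four-state observer and a path variable for curves [5]. It gives no lower bounds. The second is the internal model principle [6, 7]. Minimal orders are known, under certain assumptions, for local error-feedback regulation about an equilibrium [8]. Finite-dimensional regulators can fail under unstructured perturbations [9], and linear ones can fail for uncertain time-varying plants [10]. These results do not settle our problem, in which the whole state is measured and the timing along the path is free. To our knowledge, neither a sharp order nor a static solution was known.

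The contributions are the following.

**C1** For linear families of steady currents satisfying a Wronskian condition, the currents rejected by a smooth controller of order $r$ form a set of Hausdorff dimension at most $2n-2+r$. No stability is assumed. The bound cannot be obtained by linearization, and it fails for nonlinearly parameterized families.

**C2** The bound is attained, locally and with exponential convergence, if the family contains the uniform currents and the tangential dynamics is controllable. Every state of the plant other than the output position then serves as an integrator.

**C3** We apply this to the vessel of [1]. In particular, its two integrators can be removed for uniform currents of bounded size, with almost global convergence, if the speed is high enough and may vary with the current.

Section 2 states the problem and Section 3 proves the lower bound. Section 4 selects a target error dynamics, which Section 5 realizes in the plant. Examples and conclusions are in Sections 6 and 7. Two proofs are deferred to appendices.

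**Notations.** Smooth means $C^\infty$, and $\mathsf e_i$ is the $i$-th basis vector. A prime is the derivative with respect to arc length $s$. For a row-valued function $\chi$, we write $W_j[\chi]:=\mathrm{col}(\chi,\chi',\dots,\chi^{(j-1)})$.

## 2. Problem Formulation and Classical Approach

### 2.1 The path following problem

We consider the system

$$
\dot y=\nu+V(y)\mu,\qquad \dot\nu=u,\qquad \dot x_N=f_N(y,\nu,x_N). \tag{1}
$$

Here $y\in\mathbb R^2$ is the output and $\nu$ is its velocity relative to the medium. The internal state $x_N$ has $2n-4$ components, some of which may be angles, with $n\ge2$. The smooth matrix $V(y)\in\mathbb R^{2\times k}$ is known, and the constant $\mu\in\mathbb R^k$ is not. As in [1, R14], the current enters only the kinematics.

The port-Hamiltonian model of [1], with two inputs and configuration $(y,q_N)$, takes this form under [1, Assumption 2] if its interconnection, inertia and input matrices do not depend on $y$. One takes $x_N=(q_N,G^\perp p)$ and applies an invertible static feedback. The case $n=2$ is a point mass.

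A *controller of order* $r$ is a smooth system, independent of $\mu$,

$$
\dot\theta=\Theta(y,\nu,x_N,\theta),\qquad u=\hat u(y,\nu,x_N,\theta),\qquad\theta\in\mathbb R^r. \tag{2}
$$

It measures the whole state, but not the ground velocity $\dot y$. It is static if $r=0$.

The path $\mathcal C$ is a smooth Jordan curve of length $L$, with arc-length parameterization $\varrho(s)$. Its frame satisfies $\mathbf t=\varrho'$, $\mathbf t'=\kappa\mathbf n$ and $\mathbf n'=-\kappa\mathbf t$. The tangential and normal components of the currents are the rows

$$
a(s):=\mathbf t^\top V(\varrho(s)),\qquad b(s):=\mathbf n^\top V(\varrho(s)).
$$

**Assumption 1.** The Wronskian $\det W_k[b]$ is not identically zero.

For analytic data, this says that no nonzero $\mu$ gives a current everywhere tangent to $\mathcal C$.

**Formulation of the problem.** The controller *rejects* $\mu$ if at least one solution of (1)–(2) has the following properties.

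- **P1** It is bounded.
- **P2** $\mathrm{dist}(y(t),\mathcal C)\to0$.
- **P3** $\liminf_{t\to\infty}|\dot y(t)|>0$.

The controller *rejects $\mu$ exponentially* if the closed loop has an exponentially orbitally stable periodic solution with $y\in\mathcal C$ and $\dot y\ne0$. The lower bound will use the first notion, and the construction will achieve the second.

### 2.2 Conventional approach to the problem

On the path, the normal velocity must be $\mathbf n^\top\nu=-b\mu$. One usually replaces $\mu$ by an estimate, stored in at least $k$ controller states, and uses the second input to regulate the speed. The freedom of timing, which is exploited in [11] for non-minimum phase systems, is then spent. We use it to store the estimate.

## 3. A Lower Bound on the Controller Order

### 3.1 Dimension of the set of rejected currents

**Proposition 1.** Under Assumption 1, the set of $\mu$ rejected by a controller of order $r$ has Hausdorff dimension at most $D:=2n-2+r$. In particular, it has measure zero if $r<k-2n+2$.

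The difficulty is that the closed-loop vector field depends on $\mu$. The tangential current changes the rate at which the path is traversed, so the controller receives information without storing it. Solutions for different $\mu$ may cross, and a direct count of dimensions fails.

Let $\mu$ be rejected, and take a solution in the $\omega$-limit set of one that satisfies **P1**–**P3**. It has $y=\varrho(s)$, with $|\dot s|$ bounded away from zero. We may therefore use $s$ as the independent variable on an open interval $I$ where $W_k[b]$ is invertible.

Put $\eta:=(\nu,x_N,\theta)\in\mathbb R^D$, lifting any angles. Write the closed loop at $y=\varrho(s)$ as $\dot\eta=f(s,\eta)$, and set $g:=\mathbf t^\top\nu$ and $h:=-\mathbf n^\top\nu$. Then

$$
\eta'=\frac{f(s,\eta)}{\sigma},\qquad \sigma:=g(s,\eta)+a(s)\mu\neq0,\qquad h(s,\eta)=b(s)\mu . \tag{3}
$$

**Lemma 1.** There is a rational $s_0\in I$ such that every $\mu_i$ is algebraic over the field $\mathbb K\subset\mathbb R$ generated by the values of $f,g,h,a,b$ and all their partial derivatives at $(s_0,\eta_0)$, where $\eta_0:=\eta(s_0)$.

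*Proof of Proposition 1.* For each rational $s_0$, freeze those functions and derivatives at $s=s_0$. They generate over $\mathbb Q$ a countable ring $\mathcal R$ of smooth functions of $\eta$.

Clearing denominators in the minimal polynomial of $\mu_i$ gives a polynomial $P_i(\eta,\cdot)$, with coefficients in $\mathcal R$, of which $\mu_i$ is a simple root at $\eta=\eta_0$. By the implicit function theorem,

$$
\{(\eta,\mu):\ P_i(\eta,\mu_i)=0,\ \ \partial_{\mu_i}P_i(\eta,\mu_i)\ne0,\ \ i=1,\dots,k\}
$$

is a manifold of dimension $D$. There are countably many such manifolds, and their projections cover all rejected $\mu$. ∎

### 3.2 Proof of Lemma 1

*Step 1: choice of $s_0$.* Let $h_j:=\partial_s^jh$ and $c_j:=(\partial_\eta h_j)f$. If every $c_j$ vanishes along the solution on $I$, differentiating (3) gives $b^{(j)}\mu=h_j(s,\eta)$ for all $j$. Then $\mu\in\mathbb K^k$ for any $s_0\in I$.

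Otherwise, let $j$ be the first index for which $c_j$ does not vanish identically along the solution. Then

$$
b^{(j+1)}\mu-h_{j+1}(s,\eta)=c_j(s,\eta)/\sigma . \tag{4}
$$

Choose a rational $s_0$ with $c_*:=c_j(s_0,\eta_0)\ne0$, and put $\sigma_0:=\sigma(s_0)$. From now on, functions of $s$ stand for their formal Taylor series in $\tau=s-s_0$. By (3), the coefficients of $\Delta:=\eta-\eta_0$ lie in $\mathbb K(\mu)$.

*Step 2: an absolute value.* Suppose some $\mu_i$ is transcendental over $\mathbb K$. Take a transcendence basis of $\mathbb K(\mu)$ whose first element is $\sigma_0$ if $\sigma_0$ is transcendental, and $\mu_i$ otherwise. On rational functions of this basis, put $|\cdot|_v:=2^{\deg}$, with the degree taken in the first element.

This non-archimedean absolute value extends to the finite extension $\mathbb K(\mu)$ [12, Ch. XII]. It equals one on every nonzero element algebraic over $\mathbb K$. Hence, in both cases,

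$$
|\sigma_0|_v\ge1,\qquad \bar\mu:=\max_i|\mu_i|_v>1 .
$$

Define

$$
S=\sum_{i\ge0} S_i\tau^i:=1+\frac{(a(s)-a(s_0))\mu}{\sigma_0}.
$$

Since $|S_i|_v\le\bar\mu$, there is a largest $\rho\in(0,1]$ with $|S_i|_v\rho^i\le1$ for all $i$. Set $\|\sum\varphi_i\tau^i\|:=\sup_i|\varphi_i|_v\rho^i$. This norm is ultrametric and submultiplicative, and integration from $\tau=0$ multiplies it by $\rho$.

*Step 3: an estimate of the solution.* We claim that $\|\Delta\|\le\epsilon:=\rho/|\sigma_0|_v$. If this holds, every function $\varphi(s,\eta)$ with Taylor coefficients in $\mathbb K$ satisfies

$$
\|\varphi(s,\eta)-\varphi(s,\eta_0)\|\le\epsilon,\qquad \|\varphi(s,\eta)-\varphi(s_0,\eta_0)\|\le\rho,\qquad\|\varphi(s,\eta)\|\le1. \tag{5}
$$

Applied to $g$, this gives $\|\sigma/\sigma_0-S\|\le\rho$. So $\sigma/\sigma_0$ has constant term one and norm one, and the geometric series gives $\|\sigma_0/\sigma\|\le1$. It follows that $\|\int f/\sigma\|\le\epsilon$.

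The coefficients of $\int f/\sigma$ up to order $i+1$ involve only those of $\Delta$ up to order $i$. Applying the argument to truncations therefore proves the claim by induction.

*Step 4: the contradiction.* If $\rho=1$, then (3) and (5) give $|b^{(i)}(s_0)\mu|_v\le1$ for all $i$. The matrix $W_k[b](s_0)$ is invertible over $\mathbb K$, so $\bar\mu\le1$, which is false.

If $\rho<1$, consider

$$
Q=\sum_{i\ge0} Q_i\tau^i:=\sigma_0\big[b^{(j+1)}(s)\mu-h_{j+1}(s,\eta_0)\big].
$$

Because $Q/\sigma_0$ is affine in $\mu$, we have $|Q_i|_v\le|\sigma_0|_v\bar\mu$ for all $i$. By (4) and (5), $\|Q-c_j(s,\eta)\sigma_0/\sigma\|\le\rho$. Consequently

$$
Q_0=c_*,\qquad\|Q\|=1,\qquad\|QS-c_*\|\le\rho<1. \tag{6}
$$

Both $|Q_i|_v\rho^i$ and $|S_i|_v\rho^i$ tend to zero. Let $i_1$ and $i_2$ be the respective largest indices at which they equal one. Maximality of $\rho$ gives $i_2\ge1$.

In the coefficient of $\tau^{i_1+i_2}$ in $QS$, the term $Q_{i_1}S_{i_2}$ has weighted absolute value one, and all other terms are smaller. Thus $\|QS-c_*\|\ge1$, contradicting (6). ∎

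### 3.3 Remarks

**R1** Linearity in $\mu$ is essential. Take the point mass on the unit circle, with $\mathbf n=-y$ and the static law $u=-y$. Let $\varpi=1+\sum_{i\le k}\mu_i\cos is$, with $\mu$ small. Consider a current whose values on the circle are

$$
\Big(\frac1{\varpi+\varpi''}-\varpi\Big)\mathbf t-\varpi'\mathbf n .
$$

Then $\nu=\varpi\mathbf t+\varpi'\mathbf n$ and $\dot s=1/(\varpi+\varpi'')$ define a solution on the path. So one static law rejects nonlinear families with arbitrarily many parameters. To first order in $\mu$, these are linear families satisfying Assumption 1. Hence Proposition 1 cannot follow from the linearized regulator equations.

**R2** The proof uses only the structure (3). It also covers plants with more inputs, and controllers with guidance variables, provided these are counted in $r$ and are bounded or are angles.

## 4. Definition of the Target Dynamics

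### 4.1 Target error dynamics

Let $e$ be the signed distance to the path, and let $\sigma_\star(s)>0$ be a smooth periodic nominal speed. Suppose the state encodes an estimate $\hat\mu$ with $\mathbf n^\top\nu=-b\hat\mu$. We want $e$ and $z:=\hat\mu-\mu$ to obey, to first order,

$$
e'=-\frac{bz}{\sigma_\star},\qquad z'=-\kappa\,\gamma\,az+\Gamma e,\qquad b\gamma=1, \tag{7}
$$

with periodic gains $\gamma(s),\Gamma(s)\in\mathbb R^k$. The term in $\gamma$ is the effect of the tangential current on the centrifugal force. It is the only term that contributes to the trace of (7).

**Assumption 2.** Every uniform current is of the form $V(\cdot)\mu$.

### 4.2 Stability properties of the target dynamics

**Proposition 2.** Under Assumptions 1 and 2, there are smooth $L$-periodic gains for which (7) is exponentially stable.

*Proof.* Fix a linear map sending each uniform current to a parameter that produces it. Let $m(s)$ and $\gamma_0(s)$ be the images of $\mathbf t(s)$ and $\mathbf n(s)$. Then $m'=\kappa\gamma_0$, and

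$$
b\gamma_0=1,\qquad bm=0,\qquad am=1,\qquad (b'-\kappa a)m=-2\kappa. \tag{8}
$$

On a straight piece of the path, $m$ is constant and $W_k[b]m=0$. So there is an interval $I$ on which both $\det W_k[b]$ and $\kappa$ are nonzero.

Call the motion with gains $(\gamma_0,0)$ *free*. Along it, $(bz)'=(b'-\kappa a)z$. Transition matrices of (7) with piecewise smooth gains can approximate two jumps at any point of $I$.

- **J1**: $(e,z)\mapsto(e,z+\Gamma_0e)$, for any $\Gamma_0$. Use $\Gamma=\Gamma_0/\varepsilon$ on an interval of length $\varepsilon\to0$.
- **J2**: $(e,z)\mapsto(e,z-m\,az)$. Use $\gamma=\gamma_0+cm/(\varepsilon\kappa)$ on such an interval. The limit acts on $z$ as $\exp(-c\,ma)$, and we then let $c\to\infty$.

We claim that, within any subinterval of $I$, free motion and jumps can send any given nonzero vector $(e,z)$ to zero.

First we make $e\neq0$. Suppose the free solution has $e\equiv0$. Then $bz\equiv0$ and $(b'-\kappa a)z\equiv0$. If also $az\equiv0$, then $z$ is a nonzero constant, contradicting the invertibility of $W_k[b]$. So apply **J2** at a point where $az\ne0$. By (8), the new vector $z^+$ has $bz^+=0$ and $(b'-\kappa a)z^+=2\kappa\,az\ne0$. Thus $e''\neq0$ there, and $e\ne0$ just afterwards.

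Next choose $s_2$ inside an interval where $e\ne0$. Let $(\bar e,\bar z)$ be the free solution that equals $(0,m(s_2))$ at $s_2$. By (8), $\bar e''(s_2)\ne0$, so $\bar e(s_1)\ne0$ for some nearby $s_1<s_2$. At $s_1$, use **J1** to turn our vector into a multiple of $(\bar e,\bar z)$. At $s_2$, **J2** annihilates it. This proves the claim.

Divide $I$ into $k+1$ consecutive subintervals. In each, annihilate a nonzero vector in the range of the product formed so far, if there is one. The final product is zero. Hence some piecewise smooth gains give a monodromy matrix of norm less than $1/2$. Approximating them in $L^1$ by smooth periodic gains with $b\gamma=1$ preserves stability. ∎

### 4.3 Remarks

**R3** Using periodic gains to obtain deadbeat behaviour from one output is related to Kabamba's generalized holds [13]. Here no register is available to hold a sample, and the contraction comes from **J2**.

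## 5. Main Result

### 5.1 An additional assumption and a change of coordinates

Near the path, write $y=\varrho(s)+e\mathbf n$ and $\nu=\nu_t\mathbf t+\nu_n\mathbf n$. For $\mu=0$, motion on the path obeys the *tangential dynamics*

$$
x_N'=f_N(\varrho,\nu_t\mathbf t,x_N)/\nu_t . \tag{9}
$$

We regard $\nu_t'$ as its input. Its state $(\nu_t,x_N)$ has odd dimension $d:=2n-3$.

**Assumption 3.** The system (9) has a smooth $L$-periodic solution with $\nu_t=\sigma_\star(s)>0$. The linearization $(A(s),B)$ along it satisfies

$$
\det[B_0,\dots,B_{d-1}]\ne0,\qquad B_0:=B,\quad B_{i+1}:=AB_i-B_i', \tag{10}
$$

outside a finite subset $\mathcal F$ of $\mathbb R/L\mathbb Z$.

We take $\mathcal F$ nonempty. For $n=2$, the assumption holds for every $\sigma_\star$.

Introduce new inputs $\bar u=(\bar u_1,\bar u_2,\bar u_3)\in\mathbb R\times\mathbb R\times\mathbb R^r$ by

$$
u=\frac{\nu_t}{1-\kappa e}\big[(\kappa\nu_t+\bar u_1)\mathbf n+(\sigma_\star'-\kappa\nu_n+\bar u_2)\mathbf t\big],\qquad\Theta=\frac{\nu_t}{1-\kappa e}\bar u_3 .
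$$

We have $\dot s=(\nu_t+\mathbf t^\top V\mu)/(1-\kappa e)$ and $\dot e=\nu_n+\mathbf n^\top V\mu$. With $\varsigma:=\nu_t/(\nu_t+\mathbf t^\top V\mu)$,

$$
\nu_n'=\varsigma(\kappa\nu_t+\bar u_1)-\kappa\nu_t,\qquad
\nu_t'=\varsigma(\sigma_\star'-\kappa\nu_n+\bar u_2)+\kappa\nu_n,\qquad\theta'=\varsigma\bar u_3. \tag{11}
$$

Let $\zeta$ be the deviation of $(\nu_t,x_N)$ from the nominal solution. Linearization in the state, the input and $\mu$ gives

$$
\begin{aligned}
e'&=(\nu_n+b\mu)/\sigma_\star,&\qquad \nu_n'&=\bar u_1-\kappa a\mu,\\
\zeta'&=A\zeta+B\bar u_2+A_1\nu_n+A_0e+E\mu,&\qquad \theta'&=\bar u_3,
\end{aligned}\tag{12}
$$

with smooth periodic $A_0$, $A_1$ and $E$.

### 5.2 Construction of the controller

Although $\zeta$ has a single input, it can imitate $d$ independent integrators. The next lemma, proved in Appendix A, makes this precise.

**Lemma 2.** Let Assumption 3 hold. Let $M_\zeta(s)\in\mathbb R^{d\times k}$ and $\Lambda_\zeta(s)\in\mathbb R^d$ be smooth and periodic, with $M_\zeta'=0$ and $\Lambda_\zeta=0$ near $\mathcal F$. Then there are smooth periodic functions $X_j(s)\in GL_d$, $M_j(s)$, $U_j(s)$ and $K_j(s)\in\mathbb R$ such that:

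1. $Z_j:=X_jM_j$ satisfies $Z_j'=AZ_j+BU_j$;
2. $M_j\to M_\zeta$ uniformly as $j\to\infty$;
3. $X_j^{-1}BK_j$ is uniformly bounded and converges weakly to $\Lambda_\zeta$.

**Proposition 3.** Consider (1) under Assumptions 1–3, and let

$$
r_\star:=\max\{0,\,k-2n+2\}.
$$

Some controller of order $r_\star$ exponentially rejects every $\mu$ in a neighbourhood of zero. Its periodic solution for $\mu=0$ is the nominal one. No controller of smaller order rejects a set of $\mu$ of positive measure.

*Proof.* The last claim follows from Proposition 1.

If $k<2n-2$, append columns to $V$ until $k=2n-2$. Assumption 1 is preserved if their normal components are $(s-s_0)^k,(s-s_0)^{k+1},\dots$ near a point $s_0$ where the Wronskian is nonzero. We may thus assume that $k=1+d+r$, with $r=r_\star$. Then $\xi:=(\nu_n,\zeta,\theta)$ has exactly $k$ components.

*Step 1: realization of the target dynamics.* Take $\gamma$ and $\Gamma$ from Proposition 2. The annihilator of $\gamma$ is an orientable vector bundle over the circle, hence trivial. So there is a smooth periodic $(k-1)\times k$ matrix $M$ of full rank with $M\gamma=0$.

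The matrix $P:=\mathrm{col}(-b,M)$ is invertible, and $P\gamma=-\mathsf e_1$. With $\Lambda:=P\Gamma$, system (7) reads

$$
e'=-bz/\sigma_\star,\qquad Pz'=\kappa\,\mathsf e_1az+\Lambda e . \tag{13}
$$

Make $M$ locally constant near $\mathcal F$ by a uniformly small change. Make $\Lambda$ vanish there by a change that is small in $L^1$. Then $P$ remains invertible and (13) remains stable.

Split $M=\mathrm{col}(M_\zeta,M_\theta)$ and $\Lambda=\mathrm{col}(\Lambda_1,\Lambda_\zeta,\Lambda_\theta)$ according to the blocks of $\xi$, and apply Lemma 2. In (13), replace $P$ and $\Lambda$ by

$$
\mathrm{col}(-b,M_j,M_\theta)\qquad\text{and}\qquad\mathrm{col}(\Lambda_1,X_j^{-1}BK_j,\Lambda_\theta). \tag{14}
$$

After solving for $z'$, the coefficients are bounded and converge weakly to those of (13). The monodromy matrices therefore converge. Fix $j$ so that the modified system is well defined and exponentially stable.

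*Step 2: the linear regulator.* By (10), a suitable $U_0$ gives a periodic solution of

$$
Z_0'=AZ_0+BU_0-A_1b+E .
$$

For $\lambda>0$, define

$$
\begin{aligned}
\Pi&:=\mathrm{col}(-b,\ Z_0+\lambda Z_j,\ M_\theta),\\
U&:=\mathrm{col}(\kappa a-b',\ U_0+\lambda U_j,\ M_\theta'),\\
K&:=\mathrm{col}(\Lambda_1,\ \lambda K_j,\ \Lambda_\theta).
\end{aligned}
$$

Then $e=0$, $\xi=\Pi\mu$, $\bar u=U\mu$ solves (12) for every $\mu$. For large $\lambda$, the matrix $\Pi$ is invertible, because $(\lambda X_j)^{-1}(Z_0+\lambda Z_j)\to M_j$.

Apply $\bar u=U\Pi^{-1}\xi+Ke$ to (12), and put $z:=\Pi^{-1}\xi-\mu$. This gives $e'=-bz/\sigma_\star$ and

$$
\begin{aligned}
-bz'&=\kappa az+\Lambda_1e,\\
(Z_0+\lambda X_jM_j)z'&=-Ez+(\lambda BK_j+A_0)e,\\
M_\theta z'&=\Lambda_\theta e .
\end{aligned}
$$

Multiply the middle equation by $(\lambda X_j)^{-1}$. As $\lambda\to\infty$, the system converges uniformly to the stable system given by (13)–(14). Fix $\lambda$ so that it is exponentially stable.

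*Step 3: the exact immersion.* We construct periodic solutions of the nonlinear plant with $e=0$. Let $\Pi_t$ and $\Pi_N$ be the rows of $\Pi$ belonging to $\nu_t$ and $x_N$. Prescribe

$$
\nu_n=-b\mu,\qquad\theta=M_\theta\mu,\qquad\nu_t=\sigma_\star+\Pi_t\mu+\sum_{i=1}^{d-1}c_i\varphi_i .
$$

By (10), we can choose the functions $\varphi_i$, supported in $(0,L)$, so that their first-order effects on $x_N(L)$ form a basis.

Solve $x_N'=f_N/(\nu_t+a\mu)$, starting from the nominal initial value plus $\Pi_N(0)\mu$. The implicit function theorem gives a smooth $c(\mu)$ for which $x_N$ is periodic. Since $\Pi\mu$ is a periodic solution of (12), we have $c(\mu)=O(|\mu|^2)$. For $n=2$ no correction is needed.

Equations (11) now determine the inputs. We obtain smooth periodic solutions

$$
e=0,\qquad\xi=\pi(s,\mu),\qquad\bar u=\bar c(s,\mu),
$$

with $\partial_\mu\pi(s,0)=\Pi$ and $\partial_\mu\bar c(s,0)=U$.

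As $\Pi$ is invertible, the equation $\xi=\pi(s,\mu)$ has a smooth solution $\mu=\hat\mu(s,\xi)$ near the nominal orbit. The controller is

$$
\bar u=\bar c\big(s,\hat\mu(s,\xi)\big)+K(s)e, \tag{15}
$$

extended smoothly away from that orbit. Here $s$ and $e$ are functions of $y$, so its order is $r$.

For every small $\mu$, the closed loop has the periodic solution $e=0$, $\xi=\pi(s,\mu)$, with $\dot s>0$. At $\mu=0$, its transverse linearization is the stable system of Step 2. Continuity of the Floquet multipliers gives exponential stability for all small $\mu$. ∎

### 5.3 Remarks

**R4** The I&I controller of [2] produces a continuum of periodic orbits, which [1, Section 6.1] regards as a defect. Here a continuum is immersed on purpose, with one orbit for each current. It is the internal model, and the actual current selects the orbit.

**R5** Free timing is necessary. Suppose a static law for the point mass gave the same ground speed $\sigma(s)$ for all small uniform currents $V_c$. Then $\hat u(\varrho,\sigma\mathbf t-V_c)=\sigma(\sigma\mathbf t)'$ would not depend on $V_c$, so $\partial_\nu\hat u=0$ on the orbit. The closed loop would have zero divergence there, which excludes exponential stability by Liouville's formula.

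## 6. Examples

### 6.1 A motivating example

Take the point mass, the unit circle traversed counterclockwise, and a uniform current $V_c$. Then $k=2$ and $r_\star=0$. Near the circle, put $\mathbf n=-y/|y|$ and $e=1-|y|$, and use

$$
w:=1-3\nu_n,\qquad u=w^2\,\mathbf n+\big[3w(\nu_t-w)+2e\big]\mathbf t . \tag{16}
$$

For $|V_c|<1/3$, consider the motion on the circle with ground speed $\sigma=1+3\,\mathbf n^\top V_c$. It has $w=\sigma$ and $3(\nu_t-w)=-3\,\mathbf t^\top V_c=\sigma'$. Thus (16) gives $u=\sigma^2\mathbf n+\sigma\sigma'\mathbf t$, which is exactly the required acceleration.

At $V_c=0$, the linearization in $(e,\nu_n,\nu_t-1)$ has matrix

$$
\begin{bmatrix}0&1&0\\-1&-6&-2\\2&10&3\end{bmatrix},
$$

with characteristic polynomial $(\lambda+1)^3$. So (16) exponentially rejects every small uniform current, without an integrator.

### 6.2 Marine Surface Vessels

#### 6.2.1 Dynamical model

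We use the model of [1, 4]. Let $\psi$ be the heading, and let $v_1,v_2,v_3$ be the surge, sway and yaw velocities relative to the water. The output is the hand point, at distance $\ell>0$ ahead of the pivot point. Non-uniform currents are evaluated at this point.

With $\mathbf h:=(\cos\psi,\sin\psi)^\top$, we have $\nu=v_1\mathbf h+(v_2+\ell v_3)\mathbf h^\perp$, and the two actuators assign $\dot\nu$. The model is (1) with $n=3$, $x_N=(\psi,v_2)$ and

$$
\dot\psi=v_3,\qquad\dot v_2=(\delta_2-\delta_1v_1)v_3-(\delta_3v_1+\delta_4)v_2 . \tag{17}
$$

The constants $\delta_i$ are those of [1, Appendix B].

**Assumption 4.** $\delta_4>0$ and $\ell_e:=\ell+\delta_2/\delta_4>0$.

The second inequality is the condition on $\ell$ in [1, Proposition 5].

#### 6.2.2 Constructive solution

**Proposition 4.** Let Assumptions 1, 2 and 4 hold, with $\delta_1\ne0$. Let $\mathcal C$ be analytic, with $\ell_e\max|\kappa|<1$. Then the least order of a controller that exponentially rejects all small $\mu$ for the vessel is $\max\{0,k-4\}$.

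*Proof.* By Proposition 3, it suffices to verify Assumption 3. Let $\phi$ be the angle from $\mathbf h$ to $\mathbf t$, and write $\sigma=\nu_t$. In the coordinates $x=(\phi,v_2)$, equation (9) is

$$
x'=F:=F_0+\sigma F_1+\sigma^{-1}F_2,
$$

where

$$
F_0=\begin{bmatrix}\kappa-\frac{\sin\phi}{\ell}\\[2pt] \frac{\delta_2\sin\phi}{\ell}+(\frac{\delta_1}{\ell}-\delta_3)v_2\cos\phi\end{bmatrix},\quad
F_1=\begin{bmatrix}0\\ -\frac{\delta_1\sin\phi\cos\phi}{\ell}\end{bmatrix},\quad
F_2=\frac{v_2}{\ell}\begin{bmatrix}1\\-\delta_4\ell_e\end{bmatrix}.
$$

For small constant $\sigma$, the variable $v_2/\sigma$ is fast and exponentially stable. The reduced equation is the tractrix equation $\phi'=\kappa-\ell_e^{-1}\sin\phi$.

As in [14, Lemma 4.1], it has a forward invariant interval $[-\phi_0,\phi_0]$ with $\phi_0<\pi/2$, on which it contracts. Hence it has an exponentially stable periodic solution, and $\oint\sin\phi\,ds=\pm2\pi\ell_e$. An attracting compact slow manifold persists, with $C^1$-close dynamics [15]. So for small $\sigma$ the full equation has an exponentially stable periodic solution with $|\phi|<\pi/2$ and $\sin\phi\not\equiv0$.

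Moreover, $v_2\not\equiv0$. Otherwise $\delta_2=\delta_1\sigma\cos\phi$ wherever $\sin\phi\neq0$. This is impossible if $\delta_2=0$, and impossible for small $\sigma$ if $\delta_2\neq0$. By analyticity, $v_2\sin\phi\cos\phi\ne0$ at some $s_0$.

For a variable speed, the determinant in (10) is

$$
\det\Big[F_\sigma,\ F_xF_\sigma-\tfrac{d}{ds}F_\sigma\Big]=\Delta_0(s,\sigma,x)-\sigma'\,\frac{2\delta_1v_2\sin\phi\cos\phi}{\ell^2\sigma^3},
$$

where $\Delta_0$ does not involve $\sigma'$.

Replace $\sigma$ by $\sigma_\star=\sigma+cj^{-1}\sin(2\pi j(s-s_0)/L)$, with $j$ an integer. The periodic solution persists for large $j$ and converges uniformly to the previous one, while $\sigma_\star'(s_0)=2\pi c/L$. For suitable $c$ and large $j$, the determinant is nonzero at $s_0$. Being analytic and periodic, it has finitely many zeros. ∎

**R6** Take the potential flows whose complex velocity is a polynomial of degree less than $j$, so that $k=2j$. Assumption 1 holds on every analytic Jordan curve, by uniqueness for the Neumann problem. Under the remaining hypotheses of Proposition 4, a static law therefore rejects a small uniform current together with a small linear strain. Each further degree costs exactly two states.

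For uniform currents, the result can be made almost global, with no restriction on the curvature.

**Proposition 5.** Let Assumption 4 hold. For every smooth Jordan curve $\mathcal C$ and every $\bar V>0$, there is a smooth static feedback with the following properties for each uniform current $|V_c|\le\bar V$.

1. All solutions of the vessel are bounded.
2. For almost every initial condition, $(y,\nu)$ converges exponentially to a periodic orbit with $y\in\mathcal C$ and $\dot y\ne0$.

The speed used by this feedback is proportional to $\bar V$. The proof is in Appendix B.

## 7. Concluding Remarks

Under Assumptions 1–3, static feedback exactly rejects all small currents in a linear family if and only if the family has at most $2n-2$ parameters. Each additional parameter costs one controller state. The lower bound applies to every smooth controller, whatever its steady-state motion.

The following cases remain open.

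- The matching construction is local in the state and in $\mu$, except in Proposition 5. We give no bounds on its gains.
- The currents are steady and act only on the kinematics. The harmonic disturbances proposed in [1], and forces due to current gradients, are not covered.
- The lower bound says nothing about nonsmooth controllers, such as sliding-mode laws.

## Appendix A. Proof of Lemma 2

Write $W:=W_d$. On each component $J$ of the complement of $\mathcal F$, condition (10) gives Silverman's canonical form [16]. That is, there is a smooth invertible $T(s)$ such that the controlled solutions of $\zeta'=A\zeta+B\bar u_2$ are exactly $\zeta=TW[\chi]$, with $\chi$ an arbitrary scalar function. Moreover, $T^{-1}B=c(s)\mathsf e_d$ with $c\ne0$. Since $d$ is odd, we may assume $\det T>0$.

Define the row

$$
\omega(t):=\big(\pm1,\cos t,\sin t,\dots,\cos(n-2)t,\sin(n-2)t\big).
$$

Then $W[\omega](t)=\exp(Ct)W[\omega](0)$ for a companion matrix $C$. Choose the sign so that $\det W[\omega]>0$.

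*Joining.* Two smooth rows of length $d$ with positive Wronskian, given on separated intervals, can be joined across the gap with positive Wronskian. This is the known device of adding loops to a locally convex curve [17]; see also [18] for steering transition matrices. We recall the argument.

Let $W_a$ and $W_b$ be the Wronskian matrices at the ends of the gap. Choose a smooth path $N:[0,1]\to GL_d^+$, constant near its ends, from $W[\omega](0)^{-1}W_a$ to $W[\omega](0)^{-1}W_b$. For a large integer $i$, the row $\omega(t)N(t/(2\pi i))$ on $[0,2\pi i]$ has Wronskian matrix $W[\omega]N+O(1/i)$. Its end values are $W_a$ and $W_b$.

Reparameterize it onto the gap by an increasing diffeomorphism with slope one near the ends. The Wronskian stays positive, and the joined row is $C^{d-1}$. Smoothing near the two junctions preserves positivity.

*Construction.* Near each point of $\mathcal F$, let $X_j$ be the fundamental matrix of $\zeta'=A\zeta$ that equals the identity at that point, and put $Z_j:=X_jM_\zeta$. Near the ends of $J$, this $X_j$ has the form $TW[\chi]$ with $\det W[\chi]>0$.

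Choose a compact interval $J_0\subset J$ containing the supports of $M_\zeta'$ and $\Lambda_\zeta$ in $J$. On a neighbourhood of $J_0$, put $\chi_j(s):=\omega(js)$. Join it to the rows given near the ends of $J$, and set

$$
X_j:=TW[\chi_j],\qquad Z_j:=TW[\chi_jM_\zeta],\qquad M_j:=X_j^{-1}Z_j .
$$

Property 1 holds by the canonical form. Outside $J_0$ we have $M_j=M_\zeta$. On $J_0$, Leibniz's rule gives

$$
(\chi_jM_\zeta)^{(i)}=j^i\big(\omega^{(i)}(js)M_\zeta+O(1/j)\big),
$$

so $M_j=M_\zeta+O(1/j)$. This is property 2.

On $J_0$ we also have $X_j^{-1}B=c\,j^{1-d}\beta(js)$, where $\beta:=W[\omega]^{-1}\mathsf e_d$. The pair $(C,\mathsf e_d)$ is controllable, so the mean $\mathcal G$ of $\beta\beta^\top$ over a period is positive definite. Put

$$
K_j:=c^{-1}j^{d-1}\beta(js)^\top\mathcal G^{-1}\Lambda_\zeta
$$

on $J_0$, and $K_j:=0$ elsewhere. Then $X_j^{-1}BK_j=\beta(js)\beta(js)^\top\mathcal G^{-1}\Lambda_\zeta$. Property 3 follows from the Riemann–Lebesgue lemma. ∎

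## Appendix B. Proof of Proposition 5

We first treat the subsystem $(y,\nu)$, which is a point mass.

*An outer feedback.* In polar coordinates, take $\dot\rho=R(\rho)$, where $R=\rho$ near zero, $R=-\rho$ for large $\rho$, and the only positive zero of $R$ is a simple zero at $1$. Add an angular velocity supported near $\rho=1$ and nonzero there.

By the smooth Schoenflies and disc theorems, some diffeomorphism of the plane takes the unit circle to $\mathcal C$ and is the identity outside a compact set. It carries this field to a field $\Xi$ with one hyperbolic source and with $\mathcal C$ as a hyperbolic attracting cycle.

Put $\tilde\nu:=\nu-\Xi(y)$ and $u^0:=(\partial_y\Xi)\nu-\tilde\nu$. The closed loop is

$$
\dot y=\Xi(y)+\tilde\nu+V_c,\qquad\dot{\tilde\nu}=-\tilde\nu-(\partial_y\Xi)V_c . \tag{18}
$$

For $V_c=0$, it has an exponentially stable orbit $\mathcal O$ over $\mathcal C$.

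The uniform currents satisfy Assumption 1, since their Wronskian is $\pm\kappa$. Proposition 3, with $n=k=2$ and nominal orbit $\mathcal O$, gives a static law $u^1$ that exponentially rejects all small $V_c$.

*Blending.* We use a slow logarithmic interpolation, as is done for equilibria in [19]. For $V_c=0$, put $\xi:=(e,\nu_n,\nu_t-\sigma_\star)$. Write

$$
u^i=u_\star(s)+K_i(s)\xi+R_i(s,\xi),\qquad R_i=O(|\xi|^2),\qquad i=0,1 .
$$

Let $(\mathcal A,\mathcal B)$ be the transverse linearization of the plant. There are periodic matrices $Q_i>0$ with

$$
-Q_i'+(\mathcal A+\mathcal BK_i)Q_i+Q_i(\mathcal A+\mathcal BK_i)^\top<0 .
$$

This inequality is linear in $(Q,KQ)$. It therefore holds, uniformly for $\tau\in[0,1]$, with

$$
Q_\tau:=(1-\tau)Q_0+\tau Q_1,\qquad K_\tau:=\big[(1-\tau)K_0Q_0+\tau K_1Q_1\big]Q_\tau^{-1}.
$$

Let $\tau=\tau(|\xi|)$ be smooth, equal to $1$ near zero and to $0$ for $|\xi|\ge\delta$. Using a function of $\varepsilon\log(|\xi|/\delta)$, we can also require $|\xi|\,|d\tau/d|\xi||\le\varepsilon$. Apply

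$$
u=u_\star+K_\tau\xi+(1-\tau)R_0+\tau R_1
$$

in $\mathcal N:=\{|\xi|\le\delta\}$, and $u^0$ elsewhere. Near $\mathcal O$,

$$
(\xi^\top Q_\tau^{-1}\xi)'\le-(c_0-c_1\varepsilon-c_1|\xi|)\,|\xi|^2,
$$

with positive constants independent of $\varepsilon$ and $\delta$. For small $\varepsilon$ and $\delta$, every solution starting in $\mathcal N$ therefore converges to $\mathcal O$.

The blended law equals $u^1$ near $\mathcal O$. By compactness of $\mathcal N$ and continuous dependence, for all small $V_c$ every solution that meets $\mathcal N$ converges exponentially to an orbit over $\mathcal C$.

*The remaining solutions.* A solution that never meets $\mathcal N$ obeys (18). It is bounded, and $\limsup|\tilde\nu|=O(|V_c|)$. Away from the source, it eventually satisfies $\dot\rho=R(\rho)+O(|V_c|)$, which would bring it into $\mathcal N$.

So, for small $V_c$, it eventually stays in a small neighbourhood of the equilibrium of (18). At $V_c=0$, that equilibrium has eigenvalues $1,1,-1,-1$. Such solutions lie on a two-dimensional stable manifold, which has measure zero.

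We have obtained a law $\hat u$ that works for $|V_c|\le\varepsilon_0$, for some $\varepsilon_0>0$. Rescaling time shows that $\lambda^2\hat u(y,\nu/\lambda)$ works for $|V_c|\le\lambda\varepsilon_0$. Take $\lambda=\bar V/\varepsilon_0$.

*The internal state.* Along every solution, $\nu$ and $u$ are bounded. So are $v_1=\mathbf h^\top\nu$ and $v_\perp:=(\mathbf h^\perp)^\top\nu=v_2+\ell v_3$, and

$$
\dot v_\perp=(\mathbf h^\perp)^\top u-v_1v_3 .
$$

By (17), the variable $\varpi:=v_2+(\delta_3\ell-\delta_1)v_\perp$ satisfies

$$
\dot\varpi=-\frac{\delta_4\ell_e}{\ell}\,v_2+\Big(\frac{\delta_2}{\ell}-\delta_3v_1\Big)v_\perp+(\delta_3\ell-\delta_1)(\mathbf h^\perp)^\top u .
$$

The right side is $-(\delta_4\ell_e/\ell)\varpi$ plus a bounded term. By Assumption 4, $\varpi$ is bounded, and hence so are $v_2$ and $v_3$. ∎
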